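\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Iterated Gaussian random walks]{Iterated Gaussian random walks: two critical orders, face numbers and an application to compressed sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the positive hull of the $\alpha$-fold partial sums of $n$ independent Gaussian vectors in $\R^d$. For $k=o(n)$ we locate the dimension $d$ at which a typical set of $k$ generators starts to span a face. This is also the number of Gaussian measurements needed to recover, by linear programming, the $\alpha$-fold partial sums of a non-negative $k$-sparse vector with uniformly random support. We find the threshold asymptotically for $0<\alpha\le1/2$ and up to constant factors for $\alpha>1/2$. Polynomial dependence on $n$ ends at $\alpha=1/2$, and the logarithmic cost per non-zero entry ends at $\alpha=5/2$. For all sufficiently large integers $\alpha$, already $(2+\eps)k+O_\alpha(\log n)$ measurements suffice. No matrix achieves a constant below $2$ for this method of recovery.
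\end{abstract}

\maketitle

\section{Introduction}

This paper is about the effect of repeated summation on the faces of a random cone. Let $\xi_1,\dots,\xi_n$ be independent standard Gaussian vectors in $\R^d$. For $\alpha\ge0$ define $b_0,b_1,\dots$ by $\sum_l b_lz^l=(1-z)^{-\alpha}$, and put
\[
S_t=\sum_{j=1}^t b_{t-j}\xi_j,\qquad C_n^\alpha=\pos\{S_1,\dots,S_n\}.
\]
The orders $\alpha=0,1,2$ give an independent sample, a random walk and an integrated random walk. Let $f_k$ count $k$-dimensional faces. We look for the \emph{weak threshold}, the dimension $d$ at which $\E f_k(C_n^\alpha)/\binom nk$ passes from $0$ to $1$. The study of such thresholds goes back to Vershik and Sporyshev~\cite{VS} and to Donoho and Tanner~\cite{DT09,DT10}.

For $\alpha=0$ and $k=o(n)$ the threshold is $n/2$, see~\cite{DT10}. For $\alpha=1$ and fixed $k$, Kabluchko and Steigenberger~\cite{KS} derived the threshold $(k+\frac12)\log n$ from limit theorems for the $r$-Lah distribution; see also~\cite{KM,Pn}. They end by observing that one summation makes a sparse non-negative signal far more compressible. This raises two questions. How much summation is needed for the gain? And how far can further summation take it?

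We answer both. Put
\[
N=\frac n{k+1},\qquad D=k+\frac{\Gamma(1-2\alpha)}{(1-2\alpha)\Gamma(1-\alpha)^4}\,n^{1-2\alpha}\quad(\alpha<\tfrac12),
\]
and
\begin{equation}\label{Phi}
\Phi=\Phi_\alpha(n,k)=
\begin{cases}
2D\log(n/D), & 0<\alpha<1/2,\\
\frac{2}{3\pi^2}\log^3n+2k\log N, & \alpha=1/2,\\
\log n+k\log N, & 1/2<\alpha<5/2,\\
\log n+\frac12k\log\log N, & \alpha=5/2,\\
\log n+k, & \alpha>5/2.
\end{cases}
\end{equation}
For fixed $\alpha>0$ and $k=o(n)$ we show that the weak threshold has order $\Phi$. It is asymptotically equal to $\Phi$ if $\alpha\le1/2$, and also if $\alpha=5/2$ and the second term dominates. For the other orders we do not determine the constants.

In particular, three summations remove the factor $\log(n/k)$ that is characteristic of sparse recovery from Gaussian measurements, while two do not. Further summation leads to the optimal rate. For every $\eps>0$ and every sufficiently large integer $\alpha$, the threshold is at most $(2+\eps)k+C_\alpha\log n$. By the Upper Bound Theorem, no configuration of $n$ vectors has a weak threshold below $(2-\eps)k$. The value $2k$ is attained by cyclic polytopes~\cite{DT05}. Thus, for $\log n\ll k\ll n$, a Gaussian walk summed a bounded number of times comes arbitrarily close to them in the weak sense.

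The exact formulas available for $\alpha=1$ play almost no role here, and we treat Gaussian increments only. We use the statistical dimension of Amelunxen, Lotz, McCoy and Tropp~\cite{ALMT}, which we write as the energy of a random obstacle problem. The closest earlier estimates that we know beyond $\alpha=1$ come from statistics. They are upper bounds of order $(k+1)\log(en/(k+1))$ for convex sequences~\cite{Bel} and, under a spacing condition, for trend filtering of every order~\cite{GLCS}. For $\alpha\le1/2$ our arguments borrow the mechanism of entropic repulsion~\cite{BDZ,BDG,DM}. For large $\alpha$ we combine non-negative certificates with double zeros, familiar from~\cite{DT05,dCG}, with oversampling as in the theory of band-limited functions~\cite{Lan}.

Section~\ref{sec:def} introduces the obstacle problem, and Section~\ref{sec:asy} estimates its energy. The consequences for face numbers are drawn in Section~\ref{sec:faces}, and those for compressed sensing in Section~\ref{sec:cs}.

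\section{Fractional partial sums and the statistical dimension}\label{sec:def}

Throughout, $n\to\infty$ and $0\le k=k(n)=o(n)$, so that $N\to\infty$. We put $L=\log N$. The set $I$ is a uniformly random $k$-subset of $[n]=\{1,\dots,n\}$, and its elements are called \emph{spikes}. The vector $g$ is standard Gaussian in $\R^n$. We write $\E$ for the expectation with $I$ fixed and $\E_I$, $\P_I$ for averaging over $I$. Intervals consist of integers, and $\lambda q$ is the concentric $\lambda$-fold dilate of an interval $q$. Unless indicated otherwise, the positive constants $C,\kappa$ depend only on $\alpha$.

Let $b_l=0$ for $l<0$. The \emph{generators of order $\alpha$} are
\[
c_t=(b_{t-j})_{j=1}^n\in\R^n,\qquad t\le n .
\]
Thus $c_t=0$ for $t\le0$, and $c_1,\dots,c_n$ is a basis. Recall that $b_l=l^{\alpha-1}(1+O(1/l))/\Gamma(\alpha)$.

\begin{dfn}
Let $T_I=\{\sum_{t=1}^n u_tc_t: u_t\ge0\text{ for }t\notin I\}$. The \emph{statistical dimension} $\delta_I$ of this cone is the expected squared norm of the projection of $g$ onto $T_I$.
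\end{dfn}

Write $\nabla h(t)=h(t)-h(t-1)$. For $h\in\R^n$ let $\nabla^\alpha h$ be the vector $f$ with $\langle f,c_t\rangle=h(t)$ for all $t\in[n]$, and put $\|h\|_\alpha=|\nabla^\alpha h|$. Let $X_t=\langle g,c_t\rangle$. The norm of the projection of $g$ equals the distance from $g$ to the polar cone. Hence
\begin{equation}\label{obst}
\delta_I=\E\min\{\|h\|_\alpha^2:\ h\ge X\text{ on }[n],\ h=X\text{ on }I\}.
\end{equation}

For a finitely supported function $h$ on $\Z$ and $\beta\in\R$ put
\[
\cE_\beta(h)=\frac1{2\pi}\int_{-\pi}^\pi|2\sin(\theta/2)|^{2\beta}\Big|\sum_th(t)e^{it\theta}\Big|^2d\theta .
\]
We denote the associated bilinear form by the same symbol. If $h$ vanishes on $(-\infty,0]$ and $\mu$ is supported in $[n]$, Parseval's identity gives
\begin{equation}\label{four}
\|h|_{[n]}\|_\alpha^2\le\cE_\alpha(h),\qquad\Big|\sum_t\mu(t)c_t\Big|^2\le\cE_{-\alpha}(\mu).
\end{equation}
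Indeed, each left-hand side is a part of the sum of squares represented by the right-hand side. We also use the standard bound for sampling without replacement,
\begin{equation}\label{samp}
\E_I\Big|\sum_{s\in I}y_s-\frac kn\sum_{s=1}^ny_s\Big|^2\le\frac kn\sum_{s=1}^n|y_s|^2,
\end{equation}
valid for vectors $y_s$ in a Euclidean space.

\begin{lem}\label{upper}
Let $F\subset\R^n$ be a subspace containing $c_s$ for all $s\in I$. Let $\tilde g$ be the projection of $g$ onto $F^\perp$ and $R_t=\langle\tilde g,c_t\rangle$.

\textup{(a)} If $h$ is a function of $\tilde g$ with $h\ge R$ on $[n]$ and $h=0$ on $I$, then $\delta_I\le\dim F+\E\|h\|_\alpha^2$.

\textup{(b)} If $v_t-v'_t\in F$ for all $t$ in a finite set, then $\E\max_t\langle\tilde g,v_t\rangle^2\le\E\max_t\langle g,v'_t\rangle^2$.
\end{lem}

\begin{proof}
For (a), use $X-R+h$ in~\eqref{obst}. The vector $\nabla^\alpha(X-R)=g-\tilde g$ is centred and independent of $h$. For (b), apply Jensen's inequality to $\langle\tilde g,v_t\rangle=\E[\langle g,v_t'\rangle\mid\tilde g]$.
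\end{proof}

\begin{lem}\label{lower}
\textup{(a)} If $v\in T_I$ is a random vector with $\E\langle g,v\rangle\ge a>0$, then $\delta_I\ge a^2/\E|v|^2$.

\textup{(b)} If $v_1,\dots,v_M\in T_I$ have norm at least $a$ and every subsum has squared norm at most $AM$, then $\delta_I\ge a^2M/(2\pi A)$.
\end{lem}

\begin{proof}
The product $\langle g,v\rangle$ is at most $|v|$ times the norm of the projection of $g$. The Cauchy--Schwarz inequality gives (a). For (b), let $v$ be the sum of those $v_i$ with $\langle g,v_i\rangle>0$.
\end{proof}

\section{Asymptotics of the statistical dimension}\label{sec:asy}

This section proves the following two theorems.

\begin{theorem}\label{main}
Fix $\alpha>0$, let $k=o(n)$, and let $\Phi$ be given by~\eqref{Phi}.

\textup{(a)} If $\alpha\le1/2$, then $\delta_I/\Phi\to1$ in probability.

\textup{(b)} If $\alpha>1/2$, then $\P_I[\kappa\Phi\le\delta_I\le C\Phi]\to1$ for some $\kappa,C>0$ depending only on $\alpha$.

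\textup{(c)} If $\alpha=5/2$ and $k\log\log N/\log n\to\infty$, then $\delta_I/\Phi\to1$ in probability.
\end{theorem}

\begin{theorem}\label{two}
For every $\eps>0$ there is $m_0$ such that for every integer $\alpha=m\ge m_0$ there is $C_m$ with
\[
\P_I[\delta_I\le(2+\eps)k+C_m\log n]\to1\qquad\text{whenever }k=o(n).
\]
\end{theorem}

For Theorem~\ref{main}(a) it suffices to prove
\begin{equation}\label{both}
\E_I[\delta_I]\le(1+o(1))\Phi,\qquad\E_I[1/\delta_I]\le(1+o(1))/\Phi .
\end{equation}
Indeed, the non-negative variable $\delta_I/\Phi+\Phi/\delta_I-2$ then has mean tending to $0$.

\subsection{Orders below $1/2$}

Put $\sigma^2=\sum_lb_l^2=\Gamma(1-2\alpha)/\Gamma(1-\alpha)^2$ and $f=\nabla^\alpha\mathbf 1$. The entry $f_j$ is the coefficient of $z^{j-1}$ in $(1-z)^{\alpha-1}$. So $f$ is positive and decreasing, and $f_j\sim j^{-\alpha}/\Gamma(1-\alpha)$. Hence $D\sim k+\sigma^2|f|^2$. With $\lambda^2=2\sigma^2\log(n/D)\to\infty$ we have $\Phi=\lambda^2D/\sigma^2$. Fix a small $\eps>0$.

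\begin{proof}[Proof of the first bound in~\eqref{both}]
The functional $\psi\mapsto\psi(0)$ has norm $\sigma$ with respect to $\cE_\alpha^{1/2}$. So there is a finitely supported $\psi$ with $\psi(0)=1$ and $\cE_\alpha(\psi)\le(1+\eps)/\sigma^2$. After shifting and rescaling we may assume $|\psi|\le1$. Let its support lie in $[-M,M]$, and put $h^0=\lambda(1-\sum_{s\in I}\psi(\cdot-s))$ on $[n]$.

The function $\sum_{s=1}^n\psi(\cdot-s)$ is constant on $[n]$ apart from $O(1)$ points, and $k/n\to0$. Therefore~\eqref{four} and~\eqref{samp} give
\[
\E_I\|h^0\|_\alpha^2\le(1+o(1))\lambda^2\big(|f|^2+(1+\eps)k/\sigma^2\big)\le(1+\eps+o(1))\Phi .
\]
Let $e=X-h^0$ on $I$ and $e=(X-h^0)_+$ elsewhere. Then $h^0+e$ is admissible in~\eqref{obst}, and $\|e\|_\alpha\le2|e|$.

If no spike lies within distance $M$ of $t$, then $|e(t)|\le(X_t-\lambda)_+$. If exactly one does, then $|e(t)|\le|X_t|$. Otherwise $|e(t)|\le|X_t|+(2M+2)\lambda$. Thus
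\[
\E_I\E|e|^2\le C_\eps\big(ne^{-\lambda^2/(2\sigma^2)}+k+\lambda^2k^2/n\big)=o(\Phi).\qedhere
\]
\end{proof}

\begin{proof}[Proof of the second bound in~\eqref{both}]
Write $(1-z)^\alpha=1-\sum_{l\ge1}p_lz^l$. Here $0\le p_l\le Cl^{-1-\alpha}$ and $\sum p_l=1$. With $f_j=0$ for $j>n$, the numbers $\mu_t=\sum_lp_l(f_t-f_{t+l})$ satisfy $\sum_t\mu_tc_t=f$, and hence $\sum_t\mu_t=|f|^2$. Splitting the sum over $l$ at $r=\min(t,n+1-t)$ shows that $0\le\mu_t\le Ct^{-\alpha}r^{-\alpha}$.

Let $\mu'$ be the restriction of $\mu$ to $[\eps n,(1-\eps)n]$. Since all $c_t\ge0$, we have $|\sum\mu'_tc_t|\le|f|$. Choose $M$ with $\sum_{l<M}b_l^2\ge(1-\eps)\sigma^2$. For $M\le t\le n$ put
\[
w_t=k/n+\sigma^2\mu_t',\qquad Y_t=\sum_{l<M}b_lg_{t-l},\qquad P=\P[Y_t>(1-\eps)\lambda].
\]
Then $w_t\le C_\eps D/n$ and $\sum w_t\ge(1-C\eps^{1-2\alpha}-o(1))D$. Also $P\ge(D/n)^{1-\eps+o(1)}$. Consider
\[
v=P^{-1}\sum_{t\ge M}w_t\mathbf 1_{\{Y_t>(1-\eps)\lambda\}}c_t-\sum_{s\in I}c_s\in T_I .
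\]
Since $X_t-Y_t$ is centred and independent of $Y_t$, we have $\E\langle g,v\rangle\ge(1-\eps)\lambda\sum w_t$. The indicators are $M$-dependent, so $\E|v-\E v|^2\le C_\eps D^2/(nP)=o(D)$. By~\eqref{samp},
\[
\E_I|\E v|^2\le(\sigma^2|f|+O(1))^2+k\sigma^2=(1+o(1))\sigma^2D .
\]
Apply Lemma~\ref{lower}(a) and let $\eps\to0$.
\end{proof}

\subsection{The order $1/2$}

Put $\gamma=\sqrt{2/\pi}$. The Fourier series of $|\sin(\theta/2)|$ gives
\begin{equation}\label{dir}
\cE_{1/2}(h)=\sum_{i<j}K(j-i)(h(i)-h(j))^2,\qquad K(r)=\frac4{\pi(4r^2-1)} .
\end{equation}
We use this formula also for functions that are constant outside a finite set. For an interval $q\subset[n]$ let $\bar c_q$ be the mean of the $c_t$, $t\in q$.

\begin{lem}\label{half}
Let $\alpha=1/2$.

\textup{(a)} $|c_t|^2\le\pi^{-1}\log t+C$, and $|c_t-\bar c_q|^2\le\pi^{-1}\log|q|+C$ for $t\in q$.

\textup{(b)} For disjoint intervals $q$ of length at most $\ell\ge2$, points $t_q\in q$ and reals $w_q$, we have $|\sum w_q(c_{t_q}-\bar c_q)|^2\le C\log\ell\,\sum w_q^2$.

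\textup{(c)} $\E\max_{t\in q}X_t\ge(\gamma-o(1))\log|q|$ as $|q|\to\infty$, uniformly in $q\subset[n]$.

\textup{(d)} Let $W_{r,\ell}(t)=\log_+(\ell/\max(|t|,r))$. For $1\le r'\le r\le\ell$ and $\eps>0$,
\[
\cE_{1/2}(W_{r,\ell},W_{r',\ell})\le(\pi+\eps)\log(\ell/r)+C_\eps .
\]
\end{lem}

\begin{proof}
(a) The first bound follows from $b_l^2=1/(\pi l)+O(l^{-2})$. For the second, use~\eqref{four}. The Fourier transform in question is bounded by $|q||\theta|$ and by $1+\pi/(|q||\theta|)$.

(b) By~\eqref{four} and duality, it suffices to show that $(h(t_q)-\bar h_q)^2$ is at most $C\log\ell$ times the part of~\eqref{dir} with $i,j\in q$. Halve $q$ repeatedly, keeping the half that contains $t_q$. In one step, the squared change of the mean of $h$ is at most $C$ times the part of~\eqref{dir} with $i$ and $j$ in opposite halves. Different steps use disjoint sets of pairs, and there are $O(\log\ell)$ steps.

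(c) Passing to the right half of $q$, we may assume $t\ge r$ whenever $t,t+r\in q$. Then
\[
|c_{t+r}-c_t|^2\ge\sum_{l<r}\big(b_l^2+(b_l-b_r)^2\big)\ge\tfrac2\pi\log r-C .
\]
Fix a large even $B$. Consider the points $\min q+\sum_{i=1}^Jd_iB^{i+1}$ with digits $0\le d_i<B/2$, where $J=\lfloor\log_B|q|\rfloor-2$. If two of them have $i$ as their highest differing digit, their distance is at least $B^{i+1}/2$. So the corresponding increment of $X$ has variance at least $\frac2\pi i\log B$.

By the Sudakov--Fernique inequality, $\E\max X$ is at least the expected maximum of a branching random walk with $J$ generations, $B/2$ children and step variance $\pi^{-1}\log B$. Following the best child in each generation yields $(\gamma-o_B(1))J\log B$.

(d) Sum over pairs $|i|\le|j|$. Only $|i|<\ell$ and $|j|>r$ contribute, and both differences lie in $[0,\log(|j|/\max(|i|,1))]$. As $|i|\to\infty$,
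\[
\sum_{|j|>|i|}K(j-i)\log^2\frac{|j|}{|i|}\sim\frac1{\pi|i|}\int_{|y|>1}\frac{\log^2|y|}{(y-1)^2}\,dy=\frac\pi{2|i|}.
\]
This handles $|i|\ge r/2$. The remaining $i$ contribute at most $Cr^{-1}\sum_{i\le r}\log^2(er/i)\le C$.
\end{proof}

Partition $[n]$ into $k+1$ intervals $Q$ of length $\lfloor N\rfloor$ or $\lceil N\rceil$.

\begin{proof}[Proof of the first bound in~\eqref{both}]
Fix $\eps>0$ and a large integer $A$. Let $F$ be spanned by all $\bar c_Q$ and, for $s\in I$, by $c_s$ and the $\bar c_q$ with $q=[s-A^j,s+A^j]\cap[n]$, $1\le A^j\le AN$. Then $\dim F\le kL/\log A+O(k+1)$. Put
\begin{equation}\label{rho1}
\rho(t)=\min\{t,\ N,\ \max(1,\dist(t,I))\}.
\end{equation}
By Lemma~\ref{half}(a), $\E R_t^2\le\pi^{-1}\log\rho(t)+C_A$. So for $h^0=(1+\eps)\gamma\log\rho$,
\[
\E|(R-h^0)_+|^2\le C_{A,\eps}\sum_t\rho(t)^{-1-\eps}=O(k+1).
\]

Let $u_0(t)=\log t$ on $[n]$. Let $u_0$ decrease linearly to $0$ on $[n,2n]$ and vanish elsewhere. In~\eqref{dir}, the pairs with $i\le0$ contribute
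\[
\sum_{j\ge1}\frac{2u_0(j)^2}{\pi(2j-1)}\sim\frac{\log^3n}{3\pi}.
\]
The other pairs contribute $O(\log^2n)$.

On $[n]$, the function $\log\rho$ is the minimum of $u_0$ and the functions $L-W_{1,N}(\cdot-s)$, $s\in I$. By~\eqref{dir}, the energy of a minimum is at most the sum of the energies. Lemma~\ref{half}(d) gives
\[
\gamma^2\|\log\rho\|_{1/2}^2\le(1+o(1))\gamma^2\Big(\frac{\log^3n}{3\pi}+\pi kL\Big)=(1+o(1))\Phi .
\]
Apply Lemma~\ref{upper}(a) to $h^0+(R-h^0)_+$. Then let $\eps\to0$ and $A\to\infty$.
\end{proof}

\begin{proof}[Proof of the second bound in~\eqref{both}]
Let $t_q$ maximize $X$ on $q$. We use two families of intervals.

For the first family, split each block $[2^j,2^{j+1})\subset[n]$ with $j\ge\sqrt{\log n}$ into the same number, of order $\log^2n$, of equal intervals $q$. Give them the weights $w_q=|q|\min_{t\in q}\gamma\log t/(\pi t)$.

For the second family, split each $Q$ into intervals $q$ of length of order $N/L$. Give them the weights $w_q=\gamma\pi|I\cap Q|\,|q|/|Q|$. Summing over both families, put
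\[
v=\sum_qw_qc_{t_q}-\gamma\pi\sum_{s\in I}c_s\in T_I .
\]
Lemma~\ref{half}(c) gives $\E\langle g,v\rangle\ge(1-o(1))\Phi$, uniformly in $I$.

Replace each $c_{t_q}$ by $\bar c_q$. Apply Lemma~\ref{half}(b) to each family, and note that $\E_I\sum_Q|I\cap Q|^2=O(k)$. It follows that the change of $v$ has mean squared norm $O(\log^2n+k)=o(\Phi)$. After the replacement, the first family gives a deterministic vector. Its $j$-th entry lies between $0$ and
\[
\frac\gamma\pi\sum_{t\ge j}b_{t-j}\frac{\log t}t\sim\frac{\gamma\log j}{\sqrt{\pi j}}\qquad(j\to\infty).
\]
So its squared norm is at most $(1+o(1))\gamma^2\log^3n/(3\pi)$. The rest of the vector is $-\gamma\pi\sum_{s\in I}(c_s-\bar c_{Q(s)})$, where $Q(s)$ is the interval containing $s$. This has $\E_I$-mean zero. By~\eqref{samp} and Lemma~\ref{half}(a), its mean squared norm is at most $(2+o(1))kL$. Thus $\E_I\E|v|^2\le(1+o(1))\Phi$, and Lemma~\ref{lower}(a) applies.
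\end{proof}

\subsection{Upper bounds above the order $1/2$}\label{sub:up}

Let $\alpha>1/2$ and put
\[
H=\alpha-\tfrac12,\qquad p=\lceil2\alpha\rceil,\qquad\varphi(x)=(1-x^2)_+^{p+1}.
\]
The vectors $\tilde c_t=c_t-2c_{t-1}+c_{t-2}$ are the generators of order $\alpha-2$. Summing twice, we get for $t\ne s-1,s$
\begin{equation}\label{taylor}
c_t\equiv\tfrac12(t-s)(t-s+1)\sum_u\mu_t(u)\tilde c_u\pmod{c_{s-1},c_s}.
\end{equation}
Here $\mu_t$ is a probability vector. It is proportional to $t-u+1$ on $(s,t]$ if $t>s$, and to $u-t-1$ on $[t+2,s]$ if $t<s-1$. The factor in front of the sum lies in $[0,(t-s)^2]$.

\begin{lem}\label{local}
For every interval $q\subset[n]$ there are vectors $f_t$, $t\in q$, which span a space of dimension at most $2p$ and satisfy $\E\max_{t\in q}\langle g,c_t-f_t\rangle^2\le C|q|^{2H}$.
\end{lem}

\begin{proof}
Put $\ell=|q|$. If $\ell\le2p$, take $f_t=c_t$. Otherwise let $f_t$ be the Lagrange interpolant of $t\mapsto c_t$ at $p$ points of $q$ with spacing $\lfloor\ell/p\rfloor$.

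Let $M_t(\theta)$ be the error of the same interpolation for $t\mapsto e^{it\theta}$, and put $u=\ell|\theta|$. Then $|M_t|\le C\min(u^p,1)$ and $\ell|\partial_tM_t|\le C\min(u^p,u)$. For a fixed $0<\vartheta<\min(H,1)$ it follows that
\[
|M_t-M_{t'}|\le C(|t-t'|/\ell)^\vartheta\min(u^p,u^\vartheta).
\]
By~\eqref{four}, the increments of $\langle g,c_t-f_t\rangle$ have variance at most $C\ell^{2H}(|t-t'|/\ell)^{2\vartheta}$. This process vanishes at the nodes, so Dudley's entropy bound gives the claim.
\end{proof}

\begin{lem}\label{bessel}
Let $h_a$ be finitely many functions on $\Z$, each with a scale $\ell_a\in\{1,2,4,\dots\}$. Assume that $h_a$ is supported in an interval of length $O(\ell_a)$, that these intervals have bounded overlap, and that $|\nabla^ih_a|=O(\ell_a^{H-i})$ for $i\in\{0,p\}$. Then $\cE_\alpha(\sum x_ah_a)\le C\sum x_a^2$.
\end{lem}

\begin{proof}
Let $u_\ell$ be the part of the sum with scale $\ell$, and let $A_\ell^2$ be the corresponding part of $\sum x_a^2$. Then $\cE_i(u_\ell)\le C\ell^{2\alpha-2i}A_\ell^2$ for $i=0$ and $i=p$. By H\"older's inequality this holds for $i=2\alpha$ as well. For $\ell\le\ell'$ we get
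\[
|\cE_\alpha(u_\ell,u_{\ell'})|\le\cE_0(u_\ell)^{1/2}\cE_{2\alpha}(u_{\ell'})^{1/2}\le C(\ell/\ell')^\alpha A_\ell A_{\ell'} .
\]
Summing over $\ell,\ell'$ proves the claim.
\end{proof}

We use a Whitney decomposition. Let $\rho$ be a positive $1$-Lipschitz function on $\N$ with $\rho(t)\le\min(t,N)$. Call a dyadic interval $q$ admissible if $|q|=1$ or $100|q|\le\min_q\rho$. Let $\mathcal Q$ consist of the maximal admissible intervals that meet $[n]$. They are disjoint and cover $[n]$, and $\rho\le202|q|$ on $q$. Hence
\begin{equation}\label{count}
|\mathcal Q|\le1+202\sum_{t=1}^n1/\rho(t).
\end{equation}
If $|q|\ge2$, then $20q\subset\N$ and $90|q|\le\rho\le212|q|$ on $20q$. So the overlap of these dilates is bounded by an absolute constant. We denote the midpoint of $q$ by $t_q$.

\begin{proof}[Proof of the upper bound in Theorem~\ref{main}\textup{(b)} for $\alpha<5/2$]
Take $\rho$ from~\eqref{rho1}. Then $|\mathcal Q|\le C\Phi$. For a singleton $q=\{t\}$ put $c_t$ into $F$. For any other $q$, the interval $3q$ contains no spike. Put the vectors of Lemma~\ref{local} for $q\cap[n]$ into $F$, and set
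\begin{equation}\label{bump1}
h_q(t)=|q|^H\varphi((t-t_q)/|q|),\qquad x_q=\max_{t\in q\cap[n]}|R_t|/h_q(t).
\end{equation}
Lemma~\ref{upper}(b) gives $\E x_q^2\le C$. The function $\sum x_qh_q$ dominates $R$ and vanishes on $I$. Lemmas~\ref{upper}(a) and~\ref{bessel} yield $\delta_I\le C|\mathcal Q|$.
\end{proof}

For $\alpha\ge5/2$ the decomposition need not be refined near an isolated spike. Let $d_2(t)$ be the distance from $t$ to the second nearest spike, with $d_2=\infty$ if $k\le1$. From now on
\begin{equation}\label{rho2}
\rho(t)=\min\{t,N,d_2(t)\}.
\end{equation}
For $q\in\mathcal Q$ with $|q|\ge2$, the dilate $20q$ then contains at most one spike. For $0<\eta\le1$ put
\[
Z_\eta=\sum_{s<s',\ s,s'\in I}\log_+\frac{4\eta N}{s'-s}.
\]

\begin{lem}\label{pairs}
For every $E\subset[n]$, with an absolute constant $C$,
\[
\sum_{t\in E}1/\rho(t)\le C\big(\log n+|E|/(\eta N)+Z_\eta\big).
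\]
Moreover, for fixed $\eta$ we have $\P_I[Z_\eta\le5\eta k+\log n]\to1$.
\end{lem}

\begin{proof}
It suffices to sum $1/d_2(t)$ over those $t$ with $d_2(t)<\eta N$. Let $s$ be the spike nearest to such a $t$, and let $\Delta_s$ be the distance from $s$ to the nearest other spike. Then $d_2(t)\ge\max(|t-s|,\Delta_s/2)$. So $\Delta_s<2\eta N$, and the points $t$ belonging to $s$ contribute at most $C\log(4\eta N/\Delta_s)$. This proves the first claim.

Next, $\E_IZ_\eta\le n(k/n)^2\,4\eta N\le4\eta k$. The events that two disjoint pairs lie in $I$ are negatively correlated. Overlapping pairs contribute at most $Cn((k/n)^3N^2+(k/n)^2N)\le Ck$ to the variance. Apply Chebyshev's inequality.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{main}\textup{(b)} for $\alpha>5/2$]
Treat singletons, and intervals $q$ with no spike in $3q$, as before. Suppose that $|q|\ge2$ and that $3q$ contains a spike $s$. Put $c_{s-1}$ and $c_s$ into $F$. Add the vectors that Lemma~\ref{local} provides for the order $\alpha-2>1/2$ and the interval $3q\cap[n]$. By~\eqref{taylor},
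\[
\E\max_{t\in q\cap[n],\ t\ne s}R_t^2/(t-s)^4\le C|q|^{2H-4}.
\]
So we may replace the function in~\eqref{bump1} by
\begin{equation}\label{bump2}
h_q(t)=|q|^{H-2}(t-s)^2\varphi((t-t_q)/|q|),
\end{equation}
omitting $t=s$ in the definition of $x_q$. Again $\E x_q^2\le C$, and $h_q$ vanishes on $I$. Therefore $\delta_I\le C|\mathcal Q|\le C(\log n+k+Z_1)$, and Lemma~\ref{pairs} finishes the proof.
\end{proof}

\subsection{Lower bounds above the order $1/2$}\label{sub:low}

We always have $\delta_I\ge k$, because $T_I$ contains a $k$-dimensional subspace. Next we show
\begin{equation}\label{logn}
\delta_I\ge\kappa\log n .
\end{equation}
The non-negative vectors $v_j=2^{-jH}c_{2^j}$, $2^j\le n$, have norms of order $1$. Their restrictions to the coordinates in $(2^{j-1},2^j]$ are orthogonal. At coordinate $t$, the remaining parts add up to at most $C\sum_{2^j\ge2t}2^{-j/2}\le Ct^{-1/2}$. So every subsum has squared norm at most $C\log n$, and Lemma~\ref{lower}(b) gives~\eqref{logn}. This settles the lower bound in Theorem~\ref{main}(b) for $\alpha>5/2$, and for $k\le3$.

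Let now $\alpha\le5/2$ and $k\ge4$, and fix a large $\Lambda$. Call a spike $s$ \emph{good} if it has neighbours $s^-<s<s^+$ in $I$ and both gaps lie in $[N/\Lambda,\Lambda N]$. A gap takes any given value with probability at most $k/n$, and its mean is $(n+1)/(k+1)$. So each of the $k-2$ inner spikes fails to be good with probability at most $6/\Lambda$. By Markov's inequality, the number $k'$ of good spikes satisfies
\begin{equation}\label{good}
\P_I[k'\ge(1-\eps)(k-2)]\ge1-6/(\eps\Lambda).
\end{equation}

Let $\ell=2^J$ be the largest power of $2$ not exceeding $N/(3\Lambda)$. For good $s$ and $1\le r\le\ell/2$ put
\[
u_{s,r}=r^{-2}(c_{s+r}-2c_s+c_{s-r})-2[s^-,s,s^+]c\ \in T_I ,
\]
where the bracket is the second divided difference of $t\mapsto c_t$. Let $u^0_{s,r}$ be the restriction of the first term to the coordinates in $[s-\ell,s+\ell]$. These intervals are disjoint for different good spikes.

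\begin{lem}
For all reals $x_{s,r}$,
\begin{equation}\label{rem}
\Big|\sum_{s,r}x_{s,r}(u_{s,r}-u^0_{s,r})\Big|^2\le C_\Lambda N^{2H-4}\sum_s\Big(\sum_r|x_{s,r}|\Big)^2 .
\end{equation}
\end{lem}

\begin{proof}
Both terms of $u_{s,r}$ are convex combinations of vectors $\tilde c_t$ with $|t-s|\le\Lambda N$. The entries of $\tilde c_t$ are the coefficients $\tilde b_l$ of $(1-z)^{2-\alpha}$. They satisfy $\tilde b_l=O(l^{\alpha-3})$ and $\tilde b_l-\tilde b_{l-1}=O(l^{\alpha-4})$. Hence, for $x>4\Lambda N$, the entry of $u_{s,r}$ at $s-x$ is $O_\Lambda(Nx^{\alpha-4})$ and the entry at $s+x$ is zero.

Consider the coordinates within $4\Lambda N$ of $s$. There the divided difference has norm $O_\Lambda(N^{H-2})$, since its three coefficients are $O_\Lambda(N^{-2})$. The part of the first term outside $[s-\ell,s+\ell]$ has entries $O_\Lambda(N^{\alpha-3})$, so it obeys the same norm bound.

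Divide $[n]$ into blocks of length $\lceil N\rceil$. On a block that is $i$ blocks away from $s$, the norm of $u_{s,r}-u_{s,r}^0$ is thus at most $C_\Lambda N^{H-2}(1+i)^{\alpha-4}$. This is summable in $i$, and each block contains $O(\Lambda)$ good spikes. Young's convolution inequality gives~\eqref{rem}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{main}\textup{(b)} for $\alpha<5/2$]
Apply Lemma~\ref{lower}(b) to the vectors $r^{2-H}u_{s,r}$, where $s$ is good and $r\le\sqrt N$ is a power of $2$. The coordinates in $(s,s+r]$ show that $|r^{2-H}u^0_{s,r}|^2\ge r^{-2H}\sum_{l<r}b_l^2\ge\kappa$. By~\eqref{rem}, removing the superscript changes this vector by $o(1)$ in norm, and it changes any subsum by $O_\Lambda(\sqrt k)$.

For fixed $s$, any subsum of the $r^{2-H}u^0_{s,r}$ is a restriction of a vector $\sum\mu(t)c_t$. The Fourier transform of $\mu$ is bounded by
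\[
\sum_rr^{-H}\min(r^2\theta^2,4)\le C\min(|\theta|^H,N^{2-H}\theta^2),
\]
because $0<H<2$. By~\eqref{four}, the subsum has squared norm at most $CL$. If $k'\ge k/4$ and $n$ is large, we obtain $\delta_I\ge\kappa kL$ with $\kappa$ independent of $\Lambda$. Combine this with~\eqref{logn} and~\eqref{good}, and let $\Lambda\to\infty$.
\end{proof}

\subsection{The order $5/2$}

At this order a random walk appears across the dyadic scales around each spike. Let $\Pi$ be the projection onto the Weyl chamber $\{a\in\R^J:a_1\ge\dots\ge a_J\ge0\}$. The partial sums of $\Pi\zeta$ dominate those of $\zeta$, and $(\Pi\zeta)_1=\max_i(\zeta_1+\dots+\zeta_i)_+/i$. For standard Gaussian $\zeta$,
\begin{equation}\label{weyl}
\E(\Pi\zeta)_1^2\le4,\qquad\E|\Pi\zeta|^2=\frac12\sum_{i=1}^J\frac1i .
\end{equation}
The first bound is Doob's inequality for the reversed martingale of means. The identity is in~\cite{ALMT}. Its right-hand side is the mean of the $r$-Lah distribution with parameters $J$, $0$ and $r=1/2$, see~\cite[Theorem~3.1]{KS}.

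Given $s$ and $\ell=2^J<s$, put $r_i=2^{-i}\ell$ and $\tau=\sqrt{(\log2)/\pi}$. For $1\le i\le J$ let $e_i$ be the unit vector whose entry at $s-x$ is proportional to $x^{-1/2}$ for $r_i<x\le r_{i-1}$ and zero otherwise. We have $\tilde b_l=(\pi l)^{-1/2}+O(l^{-3/2})$. Let $\mu$ be a probability vector on $[s-r,s+r]\cap[n]$ with entries $O(1/r)$. Then the entry of $\sum\mu(u)\tilde c_u$ at $s-x$ is
\begin{equation}\label{coord}
0\ \ (x<-r),\qquad O(r^{-1/2})\ \ (|x|\le2r),\qquad(\pi x)^{-1/2}+O(rx^{-3/2})\ \ (x>2r).
\end{equation}
Note also that $(\pi x)^{-1/2}$ has squared norm $\tau^2+O(1/r_i)$ on $r_i<x\le r_{i-1}$.

\begin{proof}[Proof of the lower bounds in Theorem~\ref{main}\textup{(b)}, \textup{(c)} for $\alpha=5/2$]
Keep the notation of Section~\ref{sub:low}. By~\eqref{coord}, $u^0_{s,r_i}=\tau(e_{s,1}+\dots+e_{s,i})+O(1)$ in norm. For good $s$ let $a_s=\Pi((\langle g,e_{s,i}\rangle)_{i\le J})$ and $a_{s,J+1}=0$. Put
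\[
v=\tau^{-1}\sum_{s,i}(a_{s,i}-a_{s,i+1})u_{s,r_i}\in T_I,\qquad v^0=\sum_{s,i}a_{s,i}e_{s,i}.
\]
By~\eqref{weyl}, $\E\langle g,v^0\rangle=\E|v^0|^2=(\frac12+o(1))k'\log L$. By~\eqref{rem}, $\E|v-v^0|^2\le C_\Lambda k$.

The vectors $z_{s,i}=\tau^{-1}u_{s,r_i}-e_{s,1}-\dots-e_{s,i}$ have norm $O_\Lambda(1)$. So $M_s=\max_ii^{-1/3}|\langle g,z_{s,i}\rangle|$ has a bounded fourth moment. Summation by parts gives
\[
\E|\langle g,v-v^0\rangle|\le\sum_s\E\Big[M_s\sum_ia_{s,i}\,i^{-2/3}\Big]\le C_\Lambda k\sqrt{\log L}.
\]
Lemma~\ref{lower}(a) yields $\delta_I\ge(\frac12-o(1))k'\log L$ whenever $k'\ge k/4$. Now use~\eqref{logn} and~\eqref{good}. In case (c) we have $k\to\infty$, so $k'/k$ can be made arbitrarily close to $1$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{main}\textup{(b)}, \textup{(c)} for $\alpha=5/2$]
Use the decomposition $\mathcal Q$ given by~\eqref{rho2}. Singletons and intervals with no spike in $3q$ are treated as in Section~\ref{sub:up}. Any other $q$ lies within distance $\rho(s)/49$ of a spike $s$ with $\rho(s)\ge198$. For each such spike choose $\ell=2^J\in(\rho(s)/20,\rho(s)/10]$. Put into $F$ the vectors $c_{s-1}$, $c_s$ and the mean $\bar c$ of the $\tilde c_u$, $s-\ell<u\le s$. We construct one function $h_s$ that dominates $R$ for $|t-s|\le\ell/2$.

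Let $t\in[n]\setminus\{s-1,s\}$ satisfy $r_i/2<|t-s|\le r_i$, where $1\le i=i(t)\le J$. By~\eqref{coord},
\[
\sum_u\mu_t(u)\tilde c_u-\bar c=\tau(e_1+\dots+e_i)+z_t,\qquad|z_t|\le C .
\]
The vector $\mu_{t+1}-\mu_t$ has total mass zero and entries $O(r_i^{-2})$. The same computation therefore gives $|z_{t+1}-z_t|\le C/r_i$ when $i(t+1)=i(t)$. By the triangle inequality in $L^4$, the maximum of $|\langle\tilde g,z_t\rangle|$ over $i(t)=i$ has a bounded fourth moment. Hence so does $M=\max_ti(t)^{-1/3}|\langle\tilde g,z_t\rangle|$. Put
\[
a=\Pi\big((\langle\tilde g,e_i\rangle)_{i\le J}\big)+\tau^{-1}M\,(i^{-2/3})_{i\le J},\qquad a_{J+1}=0 .
\]
Then $\langle\tilde g,\sum_u\mu_t(u)\tilde c_u\rangle\le\tau(a_1+\dots+a_{i(t)})$. The functions $|\Pi\,\cdot\,|^2$ and $(\Pi\,\cdot\,)_1^2$ are convex. So Jensen's inequality and~\eqref{weyl} give $\E a_1^2\le C$ and $\E|a|^2\le(\frac12+o(1))\log L$.

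With the functions of Lemma~\ref{half}(d), define
\[
w_s=\frac\tau{\log2}\sum_{i=1}^J(a_i-a_{i+1})W_{r_i,\ell}(\cdot-s)\ge0 .
\]
On $[s-r_i,s+r_i]$ we have $w_s\ge\tau(a_1+\dots+a_i)$. Let $V$ solve $\nabla^2V=w_s$ with $V(s-1)=V(s)=0$. Then $V\ge0$, and~\eqref{taylor} shows that $V(t)\ge R_t$ for $t\in[n]$ with $|t-s|\le\ell/2$.

Let $\chi\ge0$ be a fixed smooth function equal to $1$ on $[-2,2]$ and to $0$ outside $[-3,3]$. Put $h_s(t)=\chi((t-s)/\ell)V(t)$. For $|t-s|>\ell$ the function $V$ is affine on each side, with slope $O(a_1\ell)$, and its size is $O(a_1\ell^2)$ where $\chi\ne0$. Hence $\nabla^2h_s=w_s+w_s'$, where $w'_s=O(a_1)$ and $\nabla w_s'=O(a_1/\ell)$. All these functions are supported within $\rho(s)/3$ of $s$. So their supports lie in $\N$ and are disjoint for different spikes.

By~\eqref{dir}, we have $\cE_{1/2}(\sum w_s')\le2\sum\cE_{1/2}(w'_s)$, and the expectation of this is $O(k)$. Non-negative functions with disjoint supports have non-positive mutual energy, so $\cE_{1/2}(\sum w_s)\le\sum\cE_{1/2}(w_s)$. Finally, Lemma~\ref{half}(d) and the identity
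\[
\sum_{i,i'}(a_i-a_{i+1})(a_{i'}-a_{i'+1})\min(i,i')=|a|^2
\]
give $\cE_{1/2}(w_s)\le(1+\eps)|a|^2+C_\eps a_1^2$.

Since $\cE_{5/2}(h)=\cE_{1/2}(\nabla^2h)$, Lemma~\ref{upper}(a) applied to $\sum x_qh_q+\sum h_s$ yields
\[
\delta_I\le(\tfrac12+\eps)k\log L+C_\eps(\log n+k+Z_1)
\]
for every $\eps>0$ and large $n$. Lemma~\ref{pairs} completes the proof of Theorem~\ref{main}.
\end{proof}

\subsection{Large integer orders}

We now prove Theorem~\ref{two}. The idea is to force the residual $R$ to vanish on a set that is slightly denser than the double zeros required at the spikes. This makes $R$ exponentially small, in $m$, compared with a function of unit energy that has only the required zeros.

We first record an estimate for polynomials with equidistributed zeros. For an integer $M\ge2$ put
\[
U_0=\int_{-M}^M\log|u|\,du,\qquad U(z)=\int_{-M}^M\log|z-u|\,du-U_0 .
\]
The function $U(x+iy)$ is increasing in $|x|$ and in $|y|$. Direct integration gives
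\begin{equation}\label{U}
\begin{gathered}
U(x+iy)\le U(x)+\pi|y|,\qquad U(iy)\ge\pi|y|-y^2/M,\\
U(M)=2M\log2,\qquad0\le U(x)\le2x^2/M\quad(|x|\le M).
\end{gathered}
\end{equation}

\begin{lem}\label{poly}
Let $P$ be a monic polynomial whose zeros consist of $\nu$ points from each real interval $(i-\frac12,i+\frac12]$, $|i|\le M$. If $|z|\le4M$ and $z$ has distance at least $\eta\in(0,1]$ from the zeros, then
\[
-C\log M-3\log(1/\eta)\le\nu^{-1}\log|P(z)|-U_0-U(z)\le C\log M .
\]
The constant is absolute, and the upper bound holds regardless of the distance.
\end{lem}

\begin{proof}
By factoring we may take $\nu=1$. The function $u\mapsto\log|z-u|$ is monotone on each side of $\operatorname{Re}z$. So for all but at most three zeros, the logarithm of the corresponding factor lies between the integrals over the two neighbouring unit intervals. The exceptional terms lie in $[\log\eta,\log(6M)]$. The boundedly many unmatched integrals are $O(\log M)$.
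\end{proof}

\begin{proof}[Proof of Theorem~\ref{two}]
Let $0<\eps<1$. In this proof $C$, $\kappa$ and the terms $o(m)$ depend only on $\eps$. We first take $m$ large and then $n$ large. Put
\[
a=\lceil\sqrt m\,\rceil,\qquad M=m^2,\qquad\Delta=2\lceil aN/2\rceil,
\]
\[
\nu_1=2\lceil(1+\eps)a\rceil,\qquad\nu_2=\lceil\eps a\rceil,\qquad\nu=\nu_1+\nu_2 .
\]
Note that $\nu\log M=o(m)$.

The intervals $(j\Delta,(j+1)\Delta]$ contained in $[n]$ are called \emph{cells}. A cell is \emph{light} if it contains at most $\nu_1/2$ spikes, and \emph{heavy} otherwise. In each light cell select $\nu_1/2$ pairs $\{2i-1,2i\}$ that cover its spikes, and $\nu_2$ further points. Put the generators at all selected points into $F$. This uses at most $\nu(k+1)/a\le(2+4\eps)(k+1)$ dimensions.

A cell is \emph{regular} if it and the $M$ cells on either side exist and are light. Fix a regular cell with centre $t_0=(j+\frac12)\Delta$ and use the variable $x=(t-t_0)/\Delta$. In these $2M+1$ cells, let $P_1(x)$ be the monic polynomial whose zeros are the selected pairs. Let $P_2(x)$ be the one whose zeros are the further points, and put $P=P_1P_2$.

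\emph{Step 1: a non-negative function with small energy.} Define
\[
h(t)=e^{-\nu_1U_0}P_1(x)\,(1-4x^2/M^2)_+^{\nu_1M}.
\]
The zeros of $P_1$ come in adjacent pairs, so $h\ge0$ on $\Z$. Also $h$ vanishes on $I$.

Let $z=x+iy$ lie within distance $m$ of $[-M/2,M/2]$. Then $|1-4x^2/M^2|\le e^{-4x^2/M^2}$ and $y^2\le M$. Therefore
\[
|1-4z^2/M^2|^{\nu_1M}\le\exp(-4\nu_1x^2/M+C\nu_1).
\]
By Lemma~\ref{poly} and~\eqref{U}, the polynomial that represents $h$ on its support is bounded at $z$ by $\exp(\pi\nu_1|y|+o(m))$. Cauchy's estimate with radius $m/(\pi\nu_1)$ bounds its $m$-th derivative in $x$ by $(\pi\nu_1)^me^{o(m)}$. As $h$ is of class $C^m$ in $x$, we obtain
\begin{equation}\label{energy}
\|h\|_m^2\le\Delta^{1-2m}(\pi\nu_1)^{2m}e^{o(m)} .
\end{equation}

\emph{Step 2: the residual on a regular cell.} Let $t$ be an unselected point of the cell, so that $|x|\le1/2$. Let $f_t\in F$ be the Lagrange interpolant of $t\mapsto c_t$ at the zeros of $P$. By Hermite's formula, the error of the same interpolation for $e^{i\zeta x}$ is $P(x)\Psi(x,\zeta)$, where
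\[
\Psi(x,\zeta)=\frac1{2\pi i}\oint\frac{e^{i\zeta z}\,dz}{(z-x)P(z)} .
\]
Put $A(\zeta)=e^{\nu U_0}\max_{|x|\le1/2}(|\Psi|+|\partial_x\Psi|)$ and $\Omega=\pi(\nu_1+\nu_2/2)$. We claim that
\begin{equation}\label{A}
A(\zeta)\le e^{o(m)}(1+|\zeta|)^{3\nu+2}\quad(\zeta\in\R),\qquad A(\zeta)\le e^{-m^2}\min(1,|\zeta|^m)\quad(|\zeta|\le\Omega).
\end{equation}
For the first bound, integrate over the rectangle at distance $1/(1+|\zeta|)$ from $[-M-\frac12,M+\frac12]$. Then use Lemma~\ref{poly} and $U\ge0$.

For $1\le|\zeta|\le\Omega$, use the rectangle with sides $\operatorname{Re}z=\pm(M+2)$ and $\operatorname{Im}z=\pm y_0$, where $y_0=\nu_2M/(4\nu)$. By~\eqref{U}, on the horizontal sides
\[
\Omega y_0-\nu U(z)\le\Omega y_0-\nu(\pi y_0-y_0^2/M)\le-\nu_2y_0 .
\]
On the vertical sides this quantity is at most $\Omega y_0-2\nu M\log2\le-\nu M/2$. Both bounds are below $-\kappa m^{5/2}$, and Lemma~\ref{poly} gives the claim.

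For $|\zeta|\le1$, note that $\Psi$ and $\partial_x\Psi$ are divided differences of $e^{i\zeta x}$ of orders $D_0=\nu(2M+1)$ and $D_0+1$. They are therefore at most $|\zeta|^{D_0}/D_0!$. Since $e^{\nu U_0}\le M^{D_0}$, we get $A(\zeta)\le2(e|\zeta|/(2\nu))^{D_0}$. This proves~\eqref{A}.

Put $Y_t=e^{\nu U_0}\langle g,c_t-f_t\rangle/P(x)$ and $\omega(\theta)=2|\sin(\theta/2)|$. By~\eqref{four}, $\E Y_t^2\le\sigma_*^2$ and $\E(Y_t-Y_{t'})^2\le|x-x'|^2\sigma_*^2$, where
\[
\sigma_*^2=\frac1{2\pi}\int_{-\pi}^\pi\omega(\theta)^{-2m}A(\Delta\theta)^2\,d\theta .
\]
The triangle inequality along consecutive points gives $\E\max_tY_t^2\le4\sigma_*^2$.

We have $\omega(\theta)\ge2|\theta|/\pi$. So by~\eqref{A}, the range $|\Delta\theta|\le\Omega$ contributes at most $\Delta^{2m-1}\Omega^{-2m}$ to $\sigma_*^2$. In the remaining range, $\omega(\theta)\ge(1-1/m)\Omega/\Delta$ for large $n$. Use $\omega\ge2|\theta|/\pi$ for $6\nu+6$ of the $2m$ factors, and the last bound for the others. This gives $\sigma_*^2\le\Delta^{2m-1}\Omega^{-2m}e^{o(m)}$.

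On the cell, $(1-4x^2/M^2)^{\nu_1M}\ge1/2$ and $e^{-\nu_2U_0}|P_2(x)|\le e^{o(m)}$. Let $x_0$ be the maximum of $|R_t|/h(t)$ over the unselected points. At the selected points $R$ vanishes. By Lemma~\ref{upper}(b) and~\eqref{energy},
\[
\E x_0^2\,\|h\|_m^2\le(\pi\nu_1/\Omega)^{2m}e^{o(m)}\le e^{-\kappa m}.
\]
The functions $\nabla^mh$ of different regular cells overlap at most $M+2$ times. Hence the sum of the functions $x_0h$ over all regular cells has expected energy at most $e^{-\kappa m}(k+1)$, with a smaller $\kappa$.

\emph{Step 3: the remaining points.} Let $\mathcal Q'$ consist of those intervals of the decomposition given by~\eqref{rho2} that contain a point of $[n]$ outside the regular cells. We repeat the construction of Section~\ref{sub:up} for them, now with explicit constants. If $|q|\le m^3$, put all $c_t$ with $t\in q\cap[n]$ into $F$.

Otherwise, split $3q\cap[n]$ into $O(m^3)$ intervals of length at most $\ell'=2|q|/m^3$. If such an interval starts at $z+1$, put $c_z,\dots,c_{z-m+1}$ into $F$. If $3q$ contains a spike $s$, add $c_{s-1}$ and $c_s$. Then $\nabla^iR_z=0$ for $i<m$, while $\nabla^mR=\tilde g$. By repeated summation, Doob's inequality and Lemma~\ref{upper}(b),
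\[
\E\max_{3q\cap[n]}|\nabla^iR|^2\le C|q|\,\ell'^{\,2(m-1-i)},\qquad i\in\{0,2\}.
\]
For the function $h_q$ in~\eqref{bump1} or~\eqref{bump2} this gives $\E x_q^2\le C^mm^{-6(m-3)}$. On its support, $h_q$ is a polynomial of degree at most $4m+4$ bounded by $C|q|^H$. Markov's inequality for derivatives of polynomials gives $\|h_q\|_m^2\le C^mm^{4m}$. Thus $\E x_q^2\|h_q\|_m^2\le1$ for large $m$. The supports of the $\nabla^mh_q$ lie in $20q$ and have bounded overlap. Each $q\in\mathcal Q'$ therefore adds at most $Cm^4$ to the bound of Lemma~\ref{upper}(a), and
\begin{equation}\label{total}
\delta_I\le(2+4\eps+2e^{-\kappa m})(k+1)+Cm^4|\mathcal Q'| .
\end{equation}

\emph{Step 4: counting.} Let $B$ be the number of heavy cells. The indicators of the events $\{t\in I\}$ are negatively associated~\cite{JP}. Chernoff's bound therefore shows that a cell is heavy with probability at most $e^{-\kappa\sqrt m}$, and the variance of $B$ is at most its mean. So $B\le2ke^{-\kappa\sqrt m}+\log n$ with probability tending to $1$.

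The intervals of $\mathcal Q'$ cover at most $CM\Delta(1+B)$ points of $[n]$. Apply the argument for~\eqref{count}, and Lemma~\ref{pairs} with $\eta=m^{-5}$. With probability tending to $1$,
\[
m^4|\mathcal Q'|\le Ck\big(m^{-1}+m^{12}e^{-\kappa\sqrt m}\big)+C_m\log n .
\]
Insert this into~\eqref{total}, take $m$ large, and replace $\eps$ by $\eps/5$.
\end{proof}

\section{Threshold phenomena for face numbers of cones generated by iterated walks}\label{sec:faces}

Let $G$ be the $d\times n$ matrix with columns $\xi_1,\dots,\xi_n$, so that $S_t=Gc_t$. Assume $k<d\le n$. Almost surely any $d$ of the $S_t$ are linearly independent. Hence every $k$-face of $C_n^\alpha$ contains exactly $k$ generators. By Gordan's theorem of the alternative, the $S_s$ with $s\in I$ span such a face if and only if no non-trivial linear relation among the $S_t$ has non-negative coefficients outside $I$. Therefore
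\begin{equation}\label{faces}
\frac{\E f_k(C_n^\alpha)}{\binom nk}=\E_I\,\P\big[\ker G\cap T_I=\{0\}\big].
\end{equation}
We use the following result from~\cite[Theorem~7.1]{ALMT}. With $\lambda=|d-\delta_I|$, the probability on the right lies within
\begin{equation}\label{almt}
4\exp\Big(-\frac{\lambda^2}{8(\delta_I+\lambda)}\Big)
\end{equation}
of $1$ if $d>\delta_I$, and within the same distance of $0$ if $d<\delta_I$.

\begin{theorem}[Weak threshold]\label{weak}
Fix $\alpha>0$. Let $n\to\infty$, $k=o(n)$ and $k<d\le n$. There are constants $0<\kappa_\alpha\le C_\alpha<\infty$ such that
\[
\frac{\E f_k(C_n^\alpha)}{\binom nk}\longrightarrow
\begin{cases}
1,&\text{if }\ \liminf d/\Phi>C_\alpha,\\
0,&\text{if }\ \limsup d/\Phi<\kappa_\alpha .
\end{cases}
\]
One may take $\kappa_\alpha=C_\alpha=1$ if $\alpha\le1/2$. The same is true if $\alpha=5/2$ and $k\log\log N/\log n\to\infty$.
\end{theorem}

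\begin{proof}
Since $\Phi\to\infty$, this follows from Theorem~\ref{main} together with~\eqref{faces} and~\eqref{almt}.
\end{proof}

\begin{theorem}[Large orders]\label{opt}
For every $\eps>0$ and every sufficiently large integer $m$ there is $C_m$ such that
\[
\frac{\E f_k(C_n^m)}{\binom nk}\to1\qquad\text{whenever }k=o(n)\text{ and }(2+\eps)k+C_m\log n\le d\le n .
\]
\end{theorem}

\begin{proof}
Apply Theorem~\ref{two} with $\eps/2$, double its constant, and use~\eqref{faces} and~\eqref{almt}.
\end{proof}

The next statement shows that the constant $2$ cannot be lowered. It is a direct consequence of McMullen's Upper Bound Theorem~\cite{McM}, which says that cyclic polytopes maximize all face numbers for a given dimension and number of vertices.

\begin{prop}\label{ubt}
Let $1\le k\le n/2$ and $d\le(2-\eps)k$, and let $A$ be any $d\times n$ matrix. Call a $k$-set $I$ recoverable if no non-zero vector in $\ker A$ is non-negative outside $I$. The proportion of recoverable sets is at most $4^k(2k/n)^{\eps k/2}$. In particular, it tends to $0$ if $k=o(n)$.
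\end{prop}

\begin{proof}
Suppose that some set is recoverable. Then the columns of $A$ generate a pointed cone over a polytope of dimension $d'\le d-1$ with at most $n$ vertices. Distinct recoverable sets give distinct proper $(k-1)$-faces of this polytope. The corresponding cyclic polytope is simplicial and has at most $2\binom nj$ facets, where $j=\lfloor d'/2\rfloor\le(1-\eps/2)k$. So there are at most $2^d\binom nj$ recoverable sets. Finally, $\binom nj/\binom nk\le(k/(n-k))^{k-j}$.
\end{proof}

\section{Application to compressed sensing of multiply monotone signals}\label{sec:cs}

Call a signal \emph{$\alpha$-monotone} if it lies in $B_\alpha=\pos\{c_1,\dots,c_n\}$. For $\alpha=0$ this cone is the non-negative orthant, and for $\alpha=1$ it is the Weyl chamber of~\cite{KS}. For $\alpha=2$ it consists of the non-negative, non-increasing convex sequences.

As in~\cite{KS}, we choose the support $I$ uniformly at random and allow arbitrary weights $a_s>0$. The signal is
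\[
x=\sum_{s\in I}a_sc_s .
\]
For integer $\alpha$ it is a discrete spline with $k$ knots. We observe $Gx$ and say that $x$ is \emph{uniquely recoverable} if it is the only $x'\in B_\alpha$ with $Gx'=Gx$. In that case a linear feasibility program finds $x$, without knowledge of $k$, $I$ or the weights.

\begin{theorem}
Let $n\to\infty$, $k=o(n)$ and $k<d\le n$. For fixed $\alpha>0$, the probability of unique recovery has the limits stated in Theorem~\ref{weak}. For every $\eps>0$ and every sufficiently large integer $\alpha=m$, it tends to $1$ if $d\ge(2+\eps)k+C_m\log n$. If $d\le(2-\eps)k$, it tends to $0$, even when $G$ is replaced by an arbitrary matrix independent of $I$.
\end{theorem}

\begin{proof}
The tangent cone of $B_\alpha$ at $x$ is $T_I$, so unique recovery means $\ker G\cap T_I=\{0\}$. Apply~\eqref{faces}, Theorems~\ref{weak} and~\ref{opt}, and Proposition~\ref{ubt} to the matrix with columns $Gc_t$.
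\end{proof}

\begin{rem}
The estimates also apply to denoising. The least squares estimator over $B_\alpha$ from the observation $x+\sigma g$ has risk at most $\sigma^2\delta_I$, see~\cite{Bel}. For $\alpha>5/2$ and typical knots this is $O(\sigma^2(k+\log n))$. In contrast to monotone and convex regression, there is no logarithmic cost per knot.
\end{rem}

\begin{rem}
The logarithm does not disappear for all supports. Let $\alpha=m$ be an integer, and let $I$ consist of $k/m$ equally spaced runs of $m$ consecutive points. The generators of a run ending at $z$ span all polynomials of degree less than $m$ on $[1,z]$, extended by zero. So $T_I$ contains an orthogonal product of at least $k/m-1$ cones of type $B_m$, each on at least $n/k$ coordinates when $n/k$ is large. By~\eqref{logn}, $\delta_I\ge\kappa_mk\log(n/k)$ for $k\ge2m$. Theorem~\ref{opt} is therefore a statement about most faces, and it does not extend to neighbourliness at a fixed order.
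\end{rem}

\end{document}
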